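\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vo}{\mathbf o}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vl}{\boldsymbol\lambda}
\newcommand{\vt}{\boldsymbol\theta}
\newcommand{\mG}{\mathbf G}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
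\newcommand{\mQ}{\mathbf Q}
\newcommand{\mU}{\mathbf U}
\newcommand{\mV}{\mathbf V}
\newcommand{\mZ}{\mathbf Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Subspace Clustering via Iterated Thresholding:\\
Exact Recovery of Perturbed Subspaces from\\ Noiseless Points in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of $N$ noiseless points in $\R^m$ into subspaces of dimension at most $d$, with no probabilistic model for the points and no bound on the affinities of the subspaces. An adversary chooses the subspaces, at least $2d^2$ points in general position on each, and arbitrary outliers. Each subspace, together with its points, then undergoes a Gaussian perturbation of size $\sigma\le1$. We prove that repeated thresholding of correlations recovers every subspace and its points, with high probability and in $N^2\,\mathrm{poly}(m)$ arithmetic operations, provided that $m\ge C(d^{3/2}+\sigma^{-2}d\log N)$. Thus the subspaces may nearly coincide, the points may be arbitrarily ill-conditioned, and the number of subspaces and outliers may be exponential in $\sigma^2m/d$. For fixed $\sigma$, dimension $m=d^{1+o(1)}\log N$ suffices. A block version of the algorithm needs only $O(d^{1+\varepsilon})$ points per subspace, for any fixed $\varepsilon>0$, under a deterministic separation condition. Perturbed subspaces meet this condition with high probability when $m\ge(2d/\sigma)^{C(\varepsilon)}\log N$.
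\end{abstract}

\section{Introduction}

Let $\X=\X_1\cup\dots\cup\X_L\cup\cO$ be a collection of $N$ unit vectors in $\R^m$, in which $\X_l$ spans a subspace $S_l$ of dimension $d_l\le d$ and $\cO$ consists of outliers. Subspace clustering asks for the sets $\X_l$, given only $\X$. If $\X_l$ is in general position in $S_l$, then any $d_l+1$ of its points are dependent and determine $S_l$. Searching for such sets exhaustively takes about $N^{d+1}$ trials. We ask how little has to be assumed about the data to replace this search by a polynomial-time algorithm.

Heckel and B\"olcskei \cite{hb13,hb15} showed that thresholding-based subspace clustering (TSC), which links each point to the $q$ points most correlated with it, goes a long way. It permits $d$ to be linear in $m$ up to a logarithmic factor, and a companion test removes outliers for $N$ up to $e^{m/(6d)}$. These results use three hypotheses: the points are isotropic random vectors in their subspaces, the subspaces have small affinity (for clustering), and the outliers are uniform on the sphere. The analyses of sparse subspace clustering \cite{ev13,sc12} and of greedy methods \cite{dsb13,pcs14} use hypotheses of the same kind. Their deterministic forms compare the coherence between subspaces with an inradius or covering radius of the points, and lose their force when the points are ill-conditioned.

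Methods that avoid affinity conditions are limited in other ways. Generalized PCA \cite{vms05} fits polynomials whose degree grows with $L$, and $\ell_0$-sparse subspace clustering \cite{yang16} relies on a combinatorial minimization. Anderson et al.\ \cite{abbks} treat arbitrary subspaces with Gaussian points, using $\mathrm{poly}(m)f(L)$ samples for a rapidly growing $f$. Hardt and Moitra \cite{hm13} recover one subspace from points in general position if it holds a fraction larger than $d/m$ of the data, and give evidence of worst-case hardness below this fraction.

The closest earlier results use smoothed analysis \cite{st04}, in which an arbitrary instance is slightly perturbed. Bhaskara et al.\ \cite{bcpv19} perturb the individual points and reach the fraction $(d/m)^\ell$, using $m^{O(\ell)}$ points and operations. Chandra et al.\ \cite{cgkms24} give a smoothed analysis of clustering with several subspaces. Both papers work with $\ell$th tensor powers of the data and tolerate some noise. For fixed $\ell$, this approach confines the number of subspaces, or of outliers per inlier, to a polynomial in $m$. We know of no earlier polynomial-time guarantee that reaches the exponential regime of \cite{hb13} without its three hypotheses.

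\medskip
{\bf Contributions:}
We show that a small random perturbation of the subspaces can replace all three hypotheses. Our algorithm, iterated thresholding-based subspace clustering (ITSC), applies the selection rule of TSC repeatedly to a running residual. The main result is Thm.~\ref{thm:main}. Given $2d^2$ points in general position on each subspace, perturbations of size $\sigma$, and $m\ge C(d^{3/2}+\sigma^{-2}d\log N)$, ITSC finds all clusters exactly with high probability. The coefficients of the points and the outliers are arbitrary, but are fixed before the perturbation. The exponent $3/2$ can be brought arbitrarily close to $1$ at the price of a higher power of $1/\sigma$.

We also give a fully deterministic guarantee, Thm.~\ref{thm:det}, for a block version of ITSC. It needs $O(d^{1+\varepsilon})$ points in general position per subspace. It assumes that each subspace keeps an angle of sine at least $\gamma$ from the span of any $(2d/\gamma)^{C(\varepsilon)}$ other points. For perturbed subspaces in a correspondingly larger dimension, it covers points chosen after the perturbation (Thm.~\ref{thm:unif}). Finally, if the outliers are perturbed instead, as in \cite{bcpv19}, one arbitrary subspace can be recovered from $2d^2+d$ points in general position among exponentially many (in $\sigma^2m/d$) outliers (Thm.~\ref{thm:out}).

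All results concern noiseless, fully observed data and exact arithmetic. Unlike \cite{hb13}, they do not cover erasures or intersecting subspaces. We obtain nearly linear $m$ and nearly linear cluster size in separate theorems, and do not know whether both can be had at once. Constants have not been optimized.

Several tools are borrowed. Reading a subspace off the dependencies in a small set is due to \cite{hm13}, and the use of a dual vector follows \cite{sc12}. The iteration is an instance of Blackwell's approachability procedure \cite{bla56}, closely related to herding \cite{wel09}, and we analyze it with Lewis weights \cite{lew78}. The block version adapts simultaneous and block matching pursuit \cite{tgs06,ekb10}.

\medskip
{\bf Notation:}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the least singular value. Data points $\vx_1,\dots,\vx_N$ are identified with their indices. For a subspace or a set of points $\T$, the orthogonal projector onto its span is $\mP_\T$. Logarithms are natural, $C$ is an absolute constant, and $\sign(0)=1$.

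\section{The ITSC algorithm}

The input is $\X$ and the bound $d<m$. The algorithm first produces small sets of points, called \emph{pools}, and then looks for linear dependencies in them. Put
\[
\beta=\frac1{2d},\qquad q^\ast=\lceil 2d^{3/2}\rceil .
\]
Ties below are broken arbitrarily.

\medskip
{\bf Step 1:} For every $j$ and every $q\le\min\{q^\ast,N\}$, start from $\ve_1=\vx_j$. For $t=1,\dots,m-1$, let $\T_t$ consist of the $q$ indices $i$ with the largest $|\ip{\ve_t}{\vx_i}|$, where $i=j$ is allowed, and set
\begin{equation}\label{eq:iter}
\vz_t=\beta\sum_{i\in\T_t}\sign(\ip{\ve_t}{\vx_i})\,\vx_i,
\qquad \ve_{t+1}=\ve_t+\vx_j-\vz_t .
\end{equation}
Split each $\T_t$ into $\lceil q/(m-d)\rceil$ pools of size at most $m-d$.

{\bf Step 2:} In each pool choose a maximal independent subset, and expand the remaining points of the pool in it. Whenever an expansion has at most $d$ nonzero coefficients, list the span of the corresponding points.

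{\bf Step 3:} Output each distinct listed subspace with the data points it contains.

\medskip
The \emph{block version} has two more parameters, $\gamma\in(0,1]$ and an integer $D\ge1$. It replaces Step 1 by the following.

\medskip
{\bf Step 1$'$:} Let $\kappa=\lceil4d^2/\gamma^4\rceil$ and $\T_j^{(0)}=\{j\}$. For $r=0,\dots,D-1$ and every $j$, start from $\W=\T_j^{(r)}$ and perform $d+1$ \emph{passes}. A pass begins with $\B=\emptyset$ and repeats the following $\kappa|\T_j^{(r)}|$ times: find $i$ maximizing
\begin{equation}\label{eq:score}
\big\|\mP_{\T_j^{(r)}}(\mI-\mP_\B)\mP_{\T_i^{(r)}\setminus\W}\big\|_F^2,
\end{equation}
and add $\T_i^{(r)}\setminus\W$ to $\B$. The pass stops early if the maximum is zero. At the end of each pass, add $\B$ to $\W$. After the last pass, set $\T_j^{(r+1)}=\W$. The pools are the sets $\T_j^{(D)}$.

\medskip
ITSC uses $N^2\,\mathrm{poly}(m)$ arithmetic operations. In the block version every selection increases the rank of $\B$, so a pass makes at most $m$ selections. Its cost is therefore bounded by a fixed polynomial in $N$, $m$, and $D$.

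\begin{definition}\label{def:exact}
The exact recovery property holds if

{\it i.} for every $l$, the output contains $S_l$ together with precisely the points of $\X_l$, and

{\it ii.} every other subspace in the output is spanned by a dependent set of at most $d+1$ outliers, and contains no point of any $\X_l$.
\end{definition}

Arbitrary outliers can form subspaces of their own, which is the reason for {\it ii}. If no set of at most $d+1$ outliers is dependent, the output is exactly $(S_l,\X_l)$, $l=1,\dots,L$. In particular, it then reveals $L$ and $\cO$.

\medskip
{\bf Assumptions for performance analysis:}
Throughout, $\X_l$ is in \emph{general position}, meaning that any $d_l$ of its points are linearly independent. We assume no lower bound on any singular value of these points. We write $n=\min_l|\X_l|$.

{\bf Choice of $q$:}
The first selection in Step 1 is essentially that of TSC. Here, however, a selected set may consist mostly of false neighbors, since Step 2 needs only $d_l+1$ correct ones in a single pool. Unsuccessful pools cause no errors (Lem.~\ref{lem:pool}), so all values of $q$ can be tried.

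\section{Deterministic subspaces}

We begin with a statement that involves no randomness. The role of the affinity is taken by the following notion.

\begin{definition}
$\X$ is $(s,\gamma)$-separated if $\dist(\vu,\spn\B)\ge\gamma$ for every $l$, every unit vector $\vu\in S_l$, and every $\B\subseteq\X\setminus\X_l$ with $|\B|\le s$.
\end{definition}

\begin{theorem}\label{thm:det}
Let each $\X_l$ be in general position, let $D\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:det}
n>6Dd\,\big\lceil(d+1)^{1/D}\big\rceil .
\end{equation}
If $\X$ is $(s,\gamma)$-separated with $s=(15d^3/\gamma^4)^{2^D-1}$, then the block version of ITSC has the exact recovery property.
\end{theorem}

For fixed $D$, the required cluster size is $O(d^{1+1/D})$, close to the $d+1$ points needed for a dependency to exist. The order $s$ of the separation is then polynomial in $d/\gamma$, although its degree grows exponentially with $D$. It does not depend on $N$, on $L$, or on how the points of $\X_l$ are spread over $S_l$. The condition concerns only $s$ points at a time, so the points outside $\X_l$ may span all of $\R^m$.

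\section{Perturbed subspaces}

We now let an adversary fix matrices $\mV^{(l)}\in\R^{m\times d_l}$ with $\|\mV^{(l)}\|\le1$, for instance orthonormal bases, and any set $\cO$ of unit vectors. For $0<\sigma\le1$, the subspace $S_l$ is the range of
\begin{equation}\label{eq:model}
\mU^{(l)}=\mV^{(l)}+\sigma\mG^{(l)},
\end{equation}
where all entries of all $\mG^{(l)}$ are independent $\mathcal N(0,1/m)$. The random subspaces of \cite[Thm.~3]{hb13} are the case $\mV^{(l)}=\mathbf 0$, $\sigma=1$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let $\X_l$ consist of the points $\mU^{(l)}\va_i^{(l)}/\|\mU^{(l)}\va_i^{(l)}\|$, where the $\va_i^{(l)}$ are arbitrary vectors in general position in $\R^{d_l}$, fixed in advance. Suppose that $n\ge2d^2$ and that, for some integer $K\ge1$,
\begin{equation}\label{eq:main}
m\ge\max\Big\{4d^{1+1/(2K)},\ 40\,(20/\sigma)^{2K}\,d\log N\Big\}.
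\end{equation}
Then ITSC has the exact recovery property with probability at least $1-3/N$.
\end{theorem}

The algorithm does not need to know $\sigma$ or $K$. For $K=1$ and $m\ge4d^{3/2}$, condition \eqref{eq:main} reads
\[
N\le\exp\Big(\frac{\sigma^2m}{16000\,d}\Big).
\]
This has the form of the outlier bound in \cite[Thm.~4]{hb13}, but it applies to arbitrary outliers and to the full clustering problem. A cluster of $2d^2$ points is found even when it is an exponentially small fraction of the data. For fixed $\sigma$ and large $d$, the choice $K=\lceil\sqrt{\log d}\,\rceil$ shows that $m=d\,e^{O(\sqrt{\log d})}\log N$ suffices.

To see why iteration is needed, give all clusters the same orthonormal $\mV^{(l)}$ and the same unit coefficient vectors, with pairwise correlations at most $1/2$ in magnitude. All principal angles between the subspaces are then $O(\sigma)$ with high probability. For small $\sigma$, the $L-1$ nearest neighbors of a point are its copies in the other clusters, so TSC with $q<L$ makes only false connections. ITSC also selects these copies at first. They cannot, however, account for the perturbation of $\vx_j$, and this part accumulates in $\ve_t$ until points of the correct cluster are selected.

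In higher dimension, Thm.~\ref{thm:det} lowers the cluster size and makes the guarantee uniform over the points.

\begin{theorem}\label{thm:unif}
In the model \eqref{eq:model}, fix an integer $D\ge1$ and cluster sizes satisfying \eqref{eq:det}. Put $\gamma=\sigma/5$ and $s=(15d^3/\gamma^4)^{2^D-1}$, and suppose that $m\ge200s(d+\log N)$. With probability at least $1-1/N$, the block version of ITSC has the exact recovery property simultaneously for all choices of the sets $\X_l\subset S_l$ in general position.
\end{theorem}

Here the points on the subspaces may depend on the perturbation. The outliers are still fixed in advance.

\section{Detection of outliers}

In the model of \cite{bcpv19} there is a single, unperturbed subspace, and the randomness lies in the points. The final residual of \eqref{eq:iter} then certifies that a point is not an outlier. Testing a point by how well the others represent it goes back to \cite{sc12}.

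\begin{theorem}\label{thm:out}
Let $L=1$, and let $\X_1$ be any fixed set of at least $2d^2+d$ points in general position in $S_1$. Let the outliers be $(\vo_j+\sigma\vg_j)/\|\vo_j+\sigma\vg_j\|$, with arbitrary fixed $\|\vo_j\|\le1$, independent $\vg_j\sim\mathcal N(\mathbf 0,\mI/m)$, and $0<\sigma\le1$. Run \eqref{eq:iter} for each $j$ with $q=q^\ast$, and accept $\vx_j$ if $\|\ve_m\|/m\le\sigma/20$. If $m\ge16000\,\sigma^{-2}d\log N$, then with probability at least $1-3/N$ the accepted points span $S_1$, and the outliers are exactly the points outside this span.
\end{theorem}

For noiseless data in this range of $m$, the number of inliers needed does not grow with $N$, and the exponent of the running time is fixed. The result of \cite{bcpv19} remains stronger in that it allows noise, larger $d/m$, and smaller $\sigma$.

\section{Proofs}

\subsection{From pools to clusters}

\begin{lemma}\label{lem:pool}
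Let $s\ge d$. Suppose that, for every $l$, the span of any at most $s$ points outside $\X_l$ meets $S_l$ only in $\mathbf 0$, and that some pool of size at most $s$ contains more than $d_l$ points of $\X_l$. Then Steps 2 and 3 yield the exact recovery property.
\end{lemma}

\begin{proof}
The hypothesis applied to single points gives $\X\cap S_l=\X_l$. In the pool with more than $d_l$ points of $\X_l$, some $\vx\in\X_l$ is not in the chosen independent subset. The part of its expansion that uses points outside $\X_l$ lies in $S_l$. This part is therefore zero, and so are its coefficients. Hence $\vx$ is expanded in at most $d_l$ points of $\X_l$, and by general position in exactly $d_l$. So $S_l$ is listed.

Conversely, each listed subspace is the span of a minimal dependent set of at most $d+1$ points. Suppose this set meets $\X_l$. It then has at most $d$ points outside $\X_l$, so in its linear relation the terms from $\X_l$ sum to zero by themselves. By minimality the set lies in $\X_l$, and by general position it spans $S_l$. If it meets no $\X_l$, its span is spanned by at most $d$ outliers, and so meets each $S_l$ only in $\mathbf 0$.
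\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

Let $b=(d+2)\kappa\le15d^3/\gamma^4$ and $s_r=b^{2^r-1}$. If all sets at level $r$ have size at most $s_r$, then a pass collects at most $\kappa s_r^2$ points, and
\[
|\T_j^{(r+1)}|\le s_r+(d+1)\kappa s_r^2\le bs_r^2=s_{r+1}.
\]
Thus all sets formed in Step 1$'$ have size at most $s$. By Lem.~\ref{lem:pool} it suffices to show, for fixed $l$, that some pool has more than $d_l$ points of $\X_l$.

\begin{lemma}\label{lem:pass}
Let $r<D$. Suppose that a unit vector $\vu\in S_l\cap\spn\T_j^{(r)}$ is a sum of fewer than $2d$ vectors $\vv_p$, where $\|\vv_p\|\le1$ and $\vv_p\in\spn(\T_{i_p}^{(r)}\setminus\T_j^{(r+1)})$ for some $i_p$. Then $\T_j^{(r+1)}$ contains more than $d$ points of $\X_l$.
\end{lemma}

\begin{proof}
The $d+1$ passes collect disjoint sets, so it suffices to show that each collects a point of $\X_l$. Suppose that one does not, and write $\mP=\mP_{\T_j^{(r)}}$. At every moment of this pass, separation gives
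\[
\gamma^2\le\ip{\vu}{(\mI-\mP_\B)\vu}=\sum_p\ip{\vu}{(\mI-\mP_\B)\vv_p}.
\]
Some term exceeds $\gamma^2/(2d)$. Since $\W\subseteq\T_j^{(r+1)}$, we have $\vv_p\in\spn(\T_{i_p}^{(r)}\setminus\W)$. Also $\mP\vu=\vu$. Hence the maximum of \eqref{eq:score} exceeds $\gamma^4/(4d^2)\ge1/\kappa$, and the pass does not stop early.

Consider $\Phi(\B)=\operatorname{tr}(\mP(\mI-\mP_\B))\ge0$. When a set $\T'$ is added to $\B$, the difference $\mP_{\B\cup\T'}-\mP_\B$ is the projector onto $(\mI-\mP_\B)\spn\T'$. It dominates $(\mI-\mP_\B)\mP_{\T'}(\mI-\mP_\B)$, which is a positive semidefinite contraction with range in that space. Therefore
\[
\Phi(\B)-\Phi(\B\cup\T')\ge\|\mP(\mI-\mP_\B)\mP_{\T'}\|_F^2>1/\kappa
\]
for the selected $\T'$. Over the whole pass, $\Phi$ falls by more than $|\T_j^{(r)}|\ge\Phi(\emptyset)$, which is impossible.
\end{proof}

Assume, for a contradiction, that no pool has more than $d_l$ points of $\X_l$. The sets $\T_j^{(r)}$ increase with $r$, so the same holds at every level. Put $A=\lceil(d+1)^{1/D}\rceil$. We prove by induction on $r=0,\dots,D$ that
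\begin{equation}\label{eq:ind}
\text{for every $\Y\subseteq\X_l$ with $|\Y|>6rAd$, there is $j$ with }|\T_j^{(r)}\cap\Y|\ge A^r .
\end{equation}
For $r=D$ and $\Y=\X_l$ this is the desired contradiction, as $A^D>d$. For $r=0$ it is trivial.

Suppose that \eqref{eq:ind} holds for some $r<D$, and let $|\Y|>6(r+1)Ad$. Put $k=A^r$. By \eqref{eq:ind} and our assumption, $k\le d_l$. Set $h=\lceil2d_l/k\rceil$ and $g=2Ah$. Then $2\le h\le2d$ and $gk\le6Ad$. Applying \eqref{eq:ind} $g$ times, and removing $k$ points each time, we obtain disjoint $k$-element sets $\Y_1,\dots,\Y_g\subseteq\Y$ with $\Y_p\subseteq\T_{j_p}^{(r)}$. The indices $j_p$ need not be distinct. Write $\W_p=\T_{j_p}^{(r+1)}$, and suppose that $|\W_p\cap\Y|<Ak$ for all $p$.

For a uniformly random $h$-element subset $J$ of $\{1,\dots,g\}$,
\[
\mathbb E\sum_{\substack{p,p'\in J\\ p\ne p'}}|\W_{p'}\cap\Y_p|
<\frac{h(h-1)}{g(g-1)}\,gAk\le\frac{h^2Ak}{g}=\frac{hk}2 .
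\]
Fix $J$ for which the sum is less than $hk/2$. For $p\in J$, let
\[
\Y_p'=\Y_p\setminus\bigcup_{p'\in J\setminus\{p\}}\W_{p'} .
\]
Together these sets contain more than $hk/2\ge d_l$ points of $S_l$, so their union is dependent. Each of them is independent, because $k\le d_l$. Hence there are vectors $\vv_p\in\spn\Y_p'$, not all zero, with $\sum_{p\in J}\vv_p=\mathbf 0$. Scale them so that the longest, $\vv_{p_0}$, has norm $1$.

The unit vector $\vv_{p_0}$ lies in $S_l\cap\spn\T_{j_{p_0}}^{(r)}$. It is the sum of the $h-1<2d$ vectors $-\vv_p$, $p\ne p_0$, and $\Y_p'\subseteq\T_{j_p}^{(r)}\setminus\W_{p_0}$ for these $p$. By Lem.~\ref{lem:pass}, $\W_{p_0}$ has more than $d$ points of $\X_l$, contrary to our assumption. So $|\W_p\cap\Y|\ge A^{r+1}$ for some $p$, which completes the induction and the proof. \qed

\subsection{Three lemmas}

The first lemma shows that in any configuration, however ill-conditioned, some point has a short and evenly spread representation. Its proof is the construction of $\ell_1$ Lewis weights \cite{lew78}.

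\begin{lemma}\label{lem:lewis}
Among any $n'\ge2d^2$ unit vectors $\vx_i$ spanning a space of dimension $d'\le d$, there is one with $\vx_j=\sum_ic_i\vx_i$, where $\max_i|c_i|\le\beta$ and $\sum_i|c_i|\le\sqrt d$.
\end{lemma}

\begin{proof}
Identify the span with $\R^{d'}$. Maximize $|\det\mM|$ over the compact set of $d'\times d'$ matrices with $\sum_i\|\mM\vx_i\|=d'$. A maximizer is invertible. Put $\omega_i=\|\mM\vx_i\|>0$ and $\vb_i=\mM\vx_i/\omega_i$. The Lagrange condition for $\log|\det\mM|$ is $\mM^{-T}=\mu\sum_i\vb_i\vx_i^T$. Multiplying by $\mM^T$ on the right and taking traces gives $\mu=1$ and
\[
\sum_i\omega_i\vb_i\vb_i^T=\mI .
\]
Choose $j$ with $\omega_j$ minimal, so that $\omega_j\le d/n'\le\beta$. Applying the identity to $\mM\vx_j$ and canceling $\mM$ gives $\vx_j=\sum_ic_i\vx_i$ with $c_i=\omega_j\ip{\vb_i}{\vb_j}$. Thus $|c_i|\le\beta$. Moreover,
\[
\sum_ic_i^2\le\omega_j\sum_i\omega_i\ip{\vb_i}{\vb_j}^2=\omega_j\le d/n',
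\]
and the Cauchy--Schwarz inequality gives $\sum_i|c_i|\le\sqrt d$.
\end{proof}

For $\Y\subseteq\X$, define the compact convex set
\[
\cC_q(\Y)=\Big\{\sum_{i\in\Y}c_i\vx_i:\ \max_i|c_i|\le\beta,\ \sum_i|c_i|\le\beta q\Big\}.
\]
We will use that $\sqrt d\le\beta q^\ast\le\frac32\sqrt d$. By \eqref{eq:iter},
\begin{equation}\label{eq:avg}
\frac{\ve_m}m=\vx_j-\bar\vz,\qquad\text{where }\ \bar\vz=\frac1m\sum_{t=1}^{m-1}\vz_t .
\end{equation}

\begin{lemma}\label{lem:conv}
If $q\le\min\{q^\ast,N\}$ and $\dist(\vx_j,\cC_q(\X))\le\eta$, then $\|\vx_j-\bar\vz\|\le\eta+\frac52\sqrt{d/m}$.
\end{lemma}

\begin{proof}
The vector $\vz_t$ maximizes $\ip{\ve_t}{\cdot}$ over $\cC_q(\X)$, so $\ip{\ve_t}{\vx_j-\vz_t}\le\eta\|\ve_t\|$. Also $\|\vx_j-\vz_t\|\le1+\beta q\le\Delta$, where $\Delta=\frac52\sqrt d$. Hence
\[
\|\ve_{t+1}\|^2\le(\|\ve_t\|+\eta)^2+\Delta^2 .
\]
As $\|\ve_1\|=1\le\Delta$, induction gives $\|\ve_t\|\le\eta t+\Delta\sqrt t$. Take $t=m$ and use \eqref{eq:avg}.
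\end{proof}

The last lemma collects two standard estimates. Put $\tau=\sqrt{8\log N/m}$.

\begin{lemma}\label{lem:gauss}
Let $E\subset\R^m$ be a fixed subspace with $\dim E\le m/16$.

{\it a.} Let $\mG\in\R^{m\times d'}$, $d'\le m/16$, have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-2e^{-m/50}$, both $\|\mG\|\le3/2$ and $s_{\min}((\mI-\mP_E)\mG)\ge1/2$.

{\it b.} If $\vt$ is uniform on the unit sphere of $E^\perp$ and $\vy$ is a fixed unit vector, then $|\ip\vt\vy|\le\tau$ with probability at least $1-2N^{-3}$.
\end{lemma}

\begin{proof}
For a $p\times d'$ standard Gaussian matrix with $p\ge d'$, each of the bounds $\|\cdot\|\le\sqrt p+\sqrt{d'}+t$ and $s_{\min}\ge\sqrt p-\sqrt{d'}-t$ fails with probability at most $e^{-t^2/2}$ \cite[Thm.~II.13]{ds01}. For {\it a}, take $t=\sqrt m/5$, with $p=m$ in the first bound and $p=\dim E^\perp\ge15m/16$ in the second. On the unit sphere of $\R^p$, a cap at height $\tau$ has measure at most $e^{-p\tau^2/2}$ \cite[Lem.~2.2]{ball97}. With $p\ge15m/16$ this gives {\it b}.
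\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The matrix $\mU^{(l)}$ has a density and is independent of the points outside $\X_l$. Almost surely, therefore, it has full column rank, $\X_l$ is in general position, and $S_l$ meets the span of any at most $m-d$ points outside $\X_l$ only in $\mathbf 0$. By Lem.~\ref{lem:pool} with $s=m-d$, it remains to find, for each $l$, a pool with more than $d$ points of $\X_l$. Fix $l$, drop the superscripts, and write $\cC_q=\cC_q(\X_l)$.

\medskip
{\bf The choice of $j$ and $q$:}
Let $R=\lceil(2\sqrt d)^{1/K}\rceil$. For $p=0,\dots,K$, put
\[
q_p=\min\{dR^p,q^\ast\},\qquad \eta_p=\tfrac12(\sigma/20)^p .
\]
Then $q_0=d$ and $q_K=q^\ast\le2d^2\le N$. Condition \eqref{eq:main} and $N\ge2$ imply
\begin{equation}\label{eq:cons}
m-d\ge dR,\qquad \tau\sqrt d\le\eta_K,\qquad \tfrac52\sqrt{d/m}\le\eta_K .
\end{equation}
By Lem.~\ref{lem:lewis}, some $\vx_j\in\X_l$ lies in $\cC_{q_K}$. Take the first such $j$. Let $p\ge1$ be the smallest index with $\dist(\vx_j,\cC_{q_p})\le\eta_p$. Then
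\[
\dist(\vx_j,\cC_{q_{p-1}})\ge\eta_{p-1}.
\]
For $p>1$ this follows from minimality. For $p=1$ it holds because $\cC_d$ lies in the ball of radius $1/2$. In particular $q_{p-1}\ne q^\ast$, so $q_{p-1}=dR^{p-1}$. Let $\vw\in S_l$ be the unit vector pointing from the nearest point of $\cC_{q_{p-1}}$ to $\vx_j$. By convexity,
\begin{equation}\label{eq:sep}
\ip\vw{\vx_j-\vy}\ge\eta_{p-1}\qquad\text{for all }\vy\in\cC_{q_{p-1}}.
\end{equation}

{\bf The dual vector:}
The vector $\vw$ may be strongly correlated with points outside $\X_l$. We replace it by a vector that acts in the same way on $S_l$ but is built from the perturbation. Let $E$ be the range of $\mV$, and set
\[
\mZ=(\mI-\mP_E)\mG,\qquad \vl=\sigma^{-1}\mZ(\mZ^T\mZ)^{-1}\mU^T\vw .
\]
Since $\mU^T\mZ=\sigma\mZ^T\mZ$, we have $\mU^T\vl=\mU^T\vw$. Thus $\vl\neq\mathbf 0$ and
\begin{equation}\label{eq:agree}
\ip\vl\vy=\ip\vw\vy\qquad\text{for all }\vy\in S_l .
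\end{equation}
On the event in Lem.~\ref{lem:gauss}{\it a} we have $\|\mU\|\le5/2$, so $\|\vl\|\le\|\mU\|/(\sigma s_{\min}(\mZ))\le5/\sigma$.

Let $\mQ$ be an orthogonal matrix that fixes $E$ pointwise. Replacing $\mG$ by $\mQ\mG$ preserves its distribution and replaces $\mU$ by $\mQ\mU$. The indices $j$ and $p$ do not change, since they depend only on the inner products within $\X_l$. Hence $\vw$, $\mZ$, and $\vl$ become $\mQ\vw$, $\mQ\mZ$, and $\mQ\vl$. It follows that $\vl/\|\vl\|$ is uniform on the unit sphere of $E^\perp$. It is also independent of the points outside $\X_l$. By Lem.~\ref{lem:gauss} and a union bound, with probability at least $1-2Ne^{-m/50}-2/N\ge1-3/N$ the vectors $\vl$ of all $L$ clusters satisfy
\begin{equation}\label{eq:dual}
\|\vl\|\le5/\sigma,\qquad |\ip\vl{\vx_i}|\le5\tau/\sigma\quad\text{for all }i\notin\X_l .
\end{equation}

{\bf A pool with many correct points:}
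Assume \eqref{eq:dual}, and consider the run of Step 1 for $j$ and $q=q_p$. By Lem.~\ref{lem:conv} and \eqref{eq:cons}, $\|\vx_j-\bar\vz\|\le2\eta_p$. Write $\bar\vz=\vy+\vy'$, where $\vy$ collects the terms from $\X_l$ and $\vy'$ the rest. The absolute coefficients of $\vy'$ sum to at most $\frac32\sqrt d$.

Suppose that every $\T_t$ has at most $q_{p-1}$ points of $\X_l$. Then $\vy\in\cC_{q_{p-1}}$, and \eqref{eq:cons}--\eqref{eq:dual} give
\[
\eta_{p-1}\le\ip\vl{\vx_j-\vy}
=\ip\vl{\vx_j-\bar\vz}+\ip\vl{\vy'}
\le\frac5\sigma\Big(2\eta_p+\frac32\tau\sqrt d\Big)
\le\frac{35}{2\sigma}\,\eta_p=\frac78\,\eta_{p-1},
\]
a contradiction. So some $\T_t$ has more than $dR^{p-1}$ points of $\X_l$. It is split into $\lceil q_p/(m-d)\rceil\le R^{p-1}$ pools, and one of these has more than $d$ points of $\X_l$. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

Fix $l$ and condition on the other subspaces. Consider the $L-1+|\cO|\le N$ spaces given by the $S_k$, $k\ne l$, and the lines through the outliers. Let $F$ be the sum of $\lfloor s\rfloor$ of them, or of all of them if there are fewer. There are at most $N^s$ choices of $F$. However the points on the subspaces are chosen, any set of at most $s$ points outside $\X_l$ lies in one such $F$.

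Let $E$ be the sum of $F$ and the range of $\mV^{(l)}$, so that $\dim E\le(s+1)d\le m/16$. On the event in Lem.~\ref{lem:gauss}{\it a}, every $\va\in\R^{d_l}$ satisfies
\[
\dist(\mU^{(l)}\va,F)\ge\sigma\|(\mI-\mP_E)\mG^{(l)}\va\|\ge\frac\sigma2\|\va\|\ge\frac\sigma5\|\mU^{(l)}\va\| .
\]
This fails for some $l$ and $F$ with probability at most $2N^{s+1}e^{-m/50}\le1/N$. Otherwise $\X$ is $(s,\sigma/5)$-separated for every choice of the points, and Thm.~\ref{thm:det} applies. \qed

\subsection{Proof of Theorem~\ref{thm:out}}

The bound on $m$ gives $\tau\sqrt d\le\sigma/40$ and $\frac52\sqrt{d/m}\le\sigma/40$. Fewer than $2d^2$ points of $\X_1$ lie outside $\cC_{q^\ast}(\X_1)$, since otherwise Lem.~\ref{lem:lewis} applied to these points would place one of them inside. By Lem.~\ref{lem:conv}, all other points of $\X_1$ are accepted. There are more than $d$ of them, so they span $S_1$.

Now let $\vx_j$ be an outlier. Let $E=\spn\{\vo_j\}$, and let $\vt$ be the unit vector in the direction of $(\mI-\mP_E)\vg_j$. It is uniform on the unit sphere of $E^\perp$ and independent of the other points. By Lem.~\ref{lem:gauss} with $d'=1$ and a union bound, with probability at least $1-3/N$ every outlier satisfies
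\[
\ip\vt{\vx_j}=\frac{\sigma\|(\mI-\mP_E)\vg_j\|}{\|\vo_j+\sigma\vg_j\|}\ge\frac\sigma5,
\qquad |\ip\vt{\vx_i}|\le\tau\quad\text{for all }i\ne j .
\]
In $\bar\vz$ the coefficient of $\vx_j$ is at most $\beta\le1/2$, and the absolute coefficients sum to at most $\frac32\sqrt d$. Hence
\[
\frac{\|\ve_m\|}m\ge\ip\vt{\vx_j-\bar\vz}\ge\frac\sigma{10}-\frac32\tau\sqrt d\ge\frac\sigma{16}>\frac\sigma{20},
\]
and $\vx_j$ is not accepted. Finally, almost surely no outlier lies in $S_1$. \qed

\end{document}
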